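\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{c_{\mathrm F}}
\newcommand{\cC}{c_{\mathrm C}}
\newcommand{\sF}{\sigma_{\mathrm F}}
\newcommand{\sC}{\sigma_{\mathrm C}}
\newcommand{\Pbl}{\Phi_{\mathrm{bl}}}
\newcommand{\Psc}{\Phi_{\mathrm{sc}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Must an Overall Score Use Fixed Weights?\\ Cost-Aware Learning under Arbitrary Aggregation}
\author{Claude}
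\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap overall score can lower the cost of learning $K$ linear criteria in $d$ dimensions, provided that it averages the criteria with the same weights on every item. We ask what remains if the weights change arbitrarily from item to item, so that the mean score is only known to lie between the worst and the best criterion. On randomly drawn items, such a score has no first-order value at any price. If the learner may screen unlabeled items, however, both ends of the fixed-weight theory return exactly. The minimax break-even price is the same as for known weights. For $d\ge 7K-5$, the saving tends to $(d-K+1)/(dK)$ as scores become cheap, which is the ceiling for fixed unknown weights. The reason is an Erd\H{o}s--Ko--Rado phenomenon: the models compatible with a scoring rule form a pairwise intersecting family of simplices, and no such family is harder to learn than the simplices through one point. We also show that the ceiling is strictly lower when $d=K$, and that the cost--precision ratio needed to come within $\epsilon$ of it is $\epsilon^{-\Theta(K)}$, against $\epsilon^{-2}$ for fixed weights.
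\end{abstract}

\section{Introduction}
\label{sec:intro}

An annotation budget can often buy either a full rubric or a single overall score. \citet{xu2026} recently determined when the cheaper option pays. In their model a fine label is a noisy copy of $\Theta^\top x\in\R^K$, and a coarse label is a noisy copy of $w^\top\Theta^\top x$ for one unknown probability vector $w$. They find an explicit break-even price. They also show that coarse labels save at most a fraction $(d-K+1)/(dK)$ of the budget, and that this ceiling is approached as the labels become cheap.

Consider a person grading model-generated answers. She may care mostly about safety on a medical question and mostly about style on a poem. She may let the worst criterion decide, or pass some items to a colleague with other priorities. No fixed $w$ describes any of this. What these behaviors share is that the overall score lies between the lowest and the highest criterion score. How much is a coarse label worth if this is all we know?

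There is reason to expect very little. The coarse mean is now an unknown function with no smoothness. It is tied to $\Theta$ by an equality only on \emph{consensus items}, where all $K$ criteria agree and the weights do not matter. These items form a null set that has to be located from fine labels. The error in locating it creates a bias as large as the estimation error we hope to reduce.

Our starting point is to ask when two fine maps can explain the same coarse function. Identify a map with the simplex spanned by its columns. If two simplices are disjoint, a separating hyperplane gives an item on which every criterion of one map exceeds every criterion of the other, and no score fits both. The maps compatible with a coarse function therefore form a \emph{pairwise intersecting} family. Fixed weights give the special family of simplices through the point $\Theta w$, which combinatorialists call a star. The question becomes whether stars are extremal among intersecting families, with minimax risk in place of cardinality.

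\textbf{Summary of Contributions.}
We keep the linear fine model of \citet{xu2026} and let the weights be any measurable function of the item. This includes all nonlinear means and all item-based assignments of annotators. Let $\rho$ be the precision per unit cost of a coarse label relative to a fine one.
\begin{itemize}
\item \textbf{An exact break-even boundary.} If the resolution is chosen before the item is seen, coarse labels have no first-order value for any $\rho$ (Theorem~\ref{thm:blind}). If free unlabeled items may be screened before a coarse label is bought, they have value if and only if $\rho>K^2$ (Theorem~\ref{thm:breakeven}). This is the worst-case boundary for \emph{known} weights.
\item \textbf{The same ceiling without fixed weights.} For $d\ge7K-5$, the minimax saving under screening tends to exactly $(d-K+1)/(dK)$, and the gap is $\rho^{-\Theta(1/K)}$ (Theorem~\ref{thm:ceiling}). Some condition on the dimension is necessary, because the ceiling is strictly lower for $d=K$ (Proposition~\ref{prop:square}). For $K=2$ we decide in every dimension whether the ceiling survives.
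\end{itemize}

\section{Related Works}
\label{sec:related}

\textbf{Supervision at two resolutions.}
The closest work is \citet{xu2026}, from which we take the fine model, the loss, the regular parameter class and the benchmarks. That paper names nonlinear aggregation, annotator-dependent weights and item selection as extensions it does not treat. Its analysis profiles out a $(K-1)$-dimensional nuisance from the Fisher information. Our nuisance is an arbitrary function subject to inequalities, so that calculation is unavailable.

\textbf{Biased data and thin-set identification.}
Regression with a bounded bias function was studied by \citet{sacks1978}. Recent work combines unbiased and possibly biased estimators \citep{chen2021,armstrong2023} and designs experiments for that purpose \citep{epanomeritakis2025}. Here the bound on the bias is determined by the target itself and vanishes on an unknown subspace. Identification on a null set is known to carry no root-$n$ information in several econometric models \citep{chamberlain1986,khan2010}, and Theorem~\ref{thm:blind} is a result of this kind.

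\textbf{Intersecting families and matrix shrinkage.}
The extremality of stars and the gap to non-stars go back to \citet{ekr1961} and \citet{hilton1967}. There are versions for subspaces \citep{hsieh1975,blokhuis2010,ihringer2026} and matrices \citep{huang1987} over finite fields, and for linear spaces of singular matrices \citep{flanders1962}. We borrow the classical device of trapping a non-star by a few of its members. We need it over the reals, stable under perturbation, and with a conclusion about risk. For the last step we use the estimator of \citet{efron1972}, whose adaptation to small singular values is studied by \citet{matsuda2022} and \citet{matsuda2022b}. We know of no earlier link between intersecting families and the value of aggregated labels.

\section{Problem Setup}
\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean or operator norm and $s_j(\cdot)$ for the $j$th largest singular value. The probability simplex is $\Delta_K$, and the columns of $Q\in\R^{K\times(K-1)}$ are an orthonormal basis of $\one^\perp$. For $z\in\R^K$ let $J(z):=[\min_kz_k,\max_kz_k]$.

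\subsection{Problem Formulation}

The target is $\Theta\in\R^{d\times K}$. On an item $x$, a fine query costs $\cF$, a coarse query costs $\cC$, and they return
\[
Y^{\mathrm F}=\Theta^\top x+\mathcal N(0,\sF^2I_K),
\qquad
Y^{\mathrm C}=f(x)+\mathcal N(0,\sC^2).
\]
Here $f(x)=w(x)^\top\Theta^\top x$ for an unknown measurable map $w(\cdot)$ into $\Delta_K$. Equivalently, $f$ is any measurable function with
\begin{equation}
f(x)\in J(\Theta^\top x)\qquad\text{for all }x.
\label{eq:compatible}
\end{equation}

A policy may be adaptive and randomized, and it spends at most $B$. Fine labels are always bought on fresh items drawn from a law $\mu$. Under \emph{blind} acquisition, the protocol of \citet{xu2026}, so are coarse labels. Under \emph{screened} acquisition, the learner names a set of positive probability, draws free unlabeled items until one falls in the set, and buys a coarse label for that item. No item is labeled twice.

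\subsection{Key Quantities}

Set
\[
\rho:=\frac{\cF\sF^2}{\cC\sC^2},
\qquad
D:=d-K+1,
\qquad
A:=dK-D=(K-1)(d+1).
\]

\begin{definition}[Minimax coefficient]
For either protocol and the class $\mathcal T$ of Assumption~\ref{ass:regular}, let
\[
\Phi:=\limsup_{B\to\infty}\frac{B}{\cF\sF^2}\;
\inf_{\text{policy},\,\widehat\Theta}\;\sup_{\Theta\in\mathcal T,\;f}\;
\E\|\widehat\Theta-\Theta\|_F^2,
\]
where $f$ ranges over \eqref{eq:compatible}. The blind and screened values are $\Pbl$ and $\Psc$. The gain is $1-\Phi/(dK)$.
\end{definition}

All our lower bounds also hold for the lower limit. Buying only fine labels gives the coefficient $dK$, so the gain is the fraction of the budget saved.

The benchmarks come from \citet{xu2026}, evaluated at uniform weights, which are the least informative. With known weights, coarse labels pay when $\rho>K^2$. With fixed unknown weights they pay when $\rho>dK^2/D$, and the coefficient is then
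\begin{equation}
\frac{\bigl(\sqrt{A(\lambda-1)}+\sqrt D\bigr)^2}{\lambda},
\qquad \lambda=\rho/K.
\label{eq:fixed}
\end{equation}
This tends to $A$ at rate $\rho^{-1/2}$, which gives the ceiling $D/(dK)$.

\subsection{Assumptions}

\begin{assumption}[Items, noise and costs]
\label{ass:items}
The law $\mu$ is uniform on the sphere $\|x\|^2=d$. Label noises are independent of one another and of the items. Costs and noise variances are positive, known and fixed as $B\to\infty$.
\end{assumption}

Since $\E xx^\top=I_d$, Frobenius loss equals prediction loss. All items have the same norm, so screening cannot gain by selecting long covariates.

\begin{assumption}[Regular class]
\label{ass:regular}
We have $d\ge K\ge2$. For known $\kappa_\Theta,M_\Theta>0$, the class
$\mathcal T:=\{\Theta:s_{K-1}(\Theta Q)\ge\kappa_\Theta,\ \|\Theta\|\le M_\Theta\}$
has nonempty interior.
\end{assumption}

Both assumptions hold throughout. Positive constants $c,C$ depend only on $d,K,\kappa_\Theta,M_\Theta$ and may change from line to line.

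\section{Break-Even under Arbitrary Aggregation}
\label{sec:breakeven}

We first determine when coarse labels should be bought at all. The answer depends on the protocol.

\subsection{Blind Acquisition}

\begin{theorem}[No value on random items]
\label{thm:blind}
For every $\rho>0$, $\Pbl=dK$.
\end{theorem}

Under blind acquisition, the whole saving in \eqref{eq:fixed} thus depends on restricting how the weights vary.

\textbf{Proof roadmap.}
The grader takes a reference function that does not depend on $\Theta$ and clips it to $J(\Theta^\top x)$. Among maps that the fine labels cannot distinguish, clipping occurs only within $O(B^{-1/2})$ of the consensus items. Random items almost never land there. Lemma~\ref{lem:mask} in the appendix converts this into a risk bound.

\subsection{Screened Acquisition}

\begin{theorem}[Break-even boundary]
\label{thm:breakeven}
$\Psc<dK$ if and only if $\rho>K^2$.
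\end{theorem}

The ``only if'' part holds even when the learner is told that the weights are uniform. Under screening, arbitrary aggregation therefore does not move the boundary. In particular, for $K^2<\rho\le dK^2/D$ a screened label with arbitrary weights is worth buying, although a blind label with fixed unknown weights is not in the worst case.

\textbf{Proof roadmap.}
We buy overall scores on the items where the fitted criteria agree. The resulting bias depends only on the errors in the fitted contrasts between criteria, and these are independent of the error in the fitted average. A correction of size $t$ to the average then gains order $t$ and pays order $t^2$ for bias. Appendix~\ref{app:breakeven} computes the constants.

\section{The Gain Ceiling}
\label{sec:ceiling}

The bias in the preceding construction does not shrink as coarse labels become cheap. This section shows that a different policy nevertheless recovers the entire fixed-weight saving.

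\subsection{Value of Coarse Supervision}

\begin{theorem}[Ceiling under arbitrary aggregation]
\label{thm:ceiling}
Suppose that
\begin{equation}
d\ge7K-5,\qquad\text{or}\qquad K=2\ \text{ and }\ d\ge3.
\label{eq:dim}
\end{equation}
Then for all $\rho\ge3$,
\begin{equation}
A+c\,(\rho\log\rho)^{-2/(K-1)}\;\le\;\Psc\;\le\;A+C\rho^{-1/(9K)}.
\label{eq:ceiling}
\end{equation}
In particular, the gain tends to $(d-K+1)/(dK)$ as $\rho\to\infty$. Without \eqref{eq:dim}, the lower bound still holds, and the upper bound holds with $A+K+1$ in place of $A$.
\end{theorem}

In the limit of cheap labels, no aggregation rule is worse than a fixed weighted average. The cost of arbitrary weights appears in the speed of convergence. Coming within $\epsilon$ of the ceiling takes $\rho=\epsilon^{-\Theta(K)}$, and for $K\ge6$ the lower bound is of larger order than the gap in \eqref{eq:fixed}. The conclusion also fails when there are too few features.

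\begin{proposition}[A lower ceiling in the square case]
\label{prop:square}
If $d=K$, then $\Psc\ge A+c$ for every $\rho>0$.
\end{proposition}

For two criteria, then, the fixed-weight ceiling survives if and only if $d\ge3$.

\textbf{Proof roadmap.}
Both lower bounds perturb a star. For \eqref{eq:ceiling} we move each simplex off the center by a small fraction $\delta$ of the noise level. The grader can hide this except on a $\delta^{K-1}$ fraction of the plausible consensus items. When $d=K$, the star can be corrugated so that it is still intersecting to first order, and the grader has nothing to hide. The upper bound is attained by the policy below.

\subsection{Attaining the Ceiling}

Algorithm~\ref{alg:pes} never estimates the weights. It probes near the fitted consensus items, eliminates the maps that violate \eqref{eq:compatible}, and uses the shape of the surviving set to denoise a fresh batch of fine labels. It assumes $D\ge K$.

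The policy has one parameter $\zeta\in(0,1/3)$. Put
\[
\ell:=\log(1/\zeta),\qquad
\varepsilon:=\frac{\zeta^4}{750\sqrt{DK}},\qquad
\mathcal H:=\{H\in\R^{D\times K}:\|H\|_F\le1/2\}.
\]
Let $\mathcal N_1$ be an $\varepsilon$-net of the $K$-sparse unit vectors in $\R^D$, and let $\mathcal N_2$ be an $\varepsilon$-net of the unit ball of $\one^\perp$. Each net can be chosen inside its set with at most $C\varepsilon^{-(K-1)}$ points. A batch of fine labels is summarized as $\Theta$ plus isotropic Gaussian noise. Appendix~\ref{app:prelim} justifies this and defines a query at a prescribed point.

\begin{algorithm}[ht]
\caption{Probe, Eliminate and Shrink}
\label{alg:pes}
\begin{algorithmic}[1]
\State Spend $\zeta B$ on a fine pilot $\widetilde\Theta=\Theta+\sigma_0Z_0$. Return $0$ if $s_{K-1}(\widetilde\Theta Q)<\kappa_\Theta/2$.
\State Let $E\in\R^{d\times D}$ be an orthonormal basis of $\ker\bigl((\widetilde\Theta Q)^\top\bigr)$, and set
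\[
r=\ell\sigma_0,\qquad \widetilde u=\widetilde\Theta\one/K,\qquad
\Lambda=\widetilde\Theta Q\,(Q^\top\widetilde\Theta^\top\widetilde\Theta Q)^{-1}Q^\top.
\]
\For{$(v,z)\in\mathcal N_1\times\mathcal N_2$}
\State Average $n=\lceil\sC^2/(\varepsilon\sigma_0)^2\rceil$ coarse queries at $x=Ev+r\Lambda z$.
\State Let $y(v,z)$ be $(\text{average}-\widetilde u^\top x)/r$, rounded to the nearest multiple of $\varepsilon/4$.
\EndFor
\State Set $\mathcal F=\{H\in\mathcal H:\dist(y(v,z),J(z+H^\top v))\le\varepsilon\text{ for all }(v,z)\in\mathcal N_1\times\mathcal N_2\}$.
\State Spend $(1-2\zeta)B$ on a fresh fine batch $X=\Theta+\sigma Z$.
\State Apply the estimator of Lemma~\ref{lem:denoise} for $\mathcal F$ to $E^\top(X-\widetilde\Theta)/r$, with $\delta=\zeta$ and $\tau=\sigma/r$. Let $\widehat H$ be the projection of the result onto $\mathcal H$, or $0$ if $\mathcal F$ is empty.
\State Return $\widehat\Theta=(I-EE^\top)X+E(E^\top\widetilde\Theta+r\widehat H)$.
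\end{algorithmic}
\end{algorithm}

For $\delta\in(0,1]$ and $D\ge K$, call a nonempty set $\mathcal F\subset\R^{D\times K}$ \emph{$\delta$-intersecting} if
\[
\|H-H'\|\le1\quad\text{and}\quad s_K(H-H')\le\delta^4/150
\qquad\text{for all }H,H'\in\mathcal F.
\]

\textbf{Proof roadmap.}
Lemma~\ref{lem:intersect} shows that the surviving set is intersecting, whatever the grader answers. Lemma~\ref{lem:dichotomy} shows that it is then either nearly a star or nearly of corank two off a small subspace. Lemma~\ref{lem:denoise} saves $D$ dimensions of noise in both cases. Appendix~\ref{app:upper} adds the budget accounting.

\begin{lemma}[Survivors intersect]
\label{lem:intersect}
For arbitrary numbers $y(v,z)$, the set $\mathcal F$ in Algorithm~\ref{alg:pes} is empty or $\zeta$-intersecting.
\end{lemma}

\begin{lemma}[Stable star dichotomy]
\label{lem:dichotomy}
Let $\mathcal F$ be $\delta$-intersecting with $0\in\mathcal F$. At least one of the following holds.
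\begin{itemize}
\item[(S)] There is a unit vector $w$ with $\|Hw\|\le\delta$ for all $H\in\mathcal F$.
\item[(N)] There is a subspace $U\subset\R^D$ with $\dim U\le2K-3$ such that $s_{K-1}(P_{U^\perp}H)\le\delta$ for all $H\in\mathcal F$, where $P_{U^\perp}$ is the orthogonal projection onto $U^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof sketch]
Suppose differences are exactly singular and two members $H_1,H_2$ have no common null vector. Let $U$ be the sum of their column spaces. Any member $H$ has a null vector $w$, and $H_jw\ne0$ for some $j$. A null vector of $H-H_j$ is then independent of $w$, and $P_{U^\perp}H$ annihilates both. Appendix~\ref{app:dichotomy} gives the quantitative argument.
\end{proof}

\begin{lemma}[Erd\H{o}s--Ko--Rado for minimax risk]
\label{lem:denoise}
Let $\mathcal F$ be $\delta$-intersecting, and observe $Y=H+\tau Z$ with $Z$ standard Gaussian. Under \eqref{eq:dim}, some estimator satisfies
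\[
\sup_{H\in\mathcal F}\E\|\widehat H-H\|_F^2\le D(K-1)\tau^2+2\delta^2.
\]
Without \eqref{eq:dim}, the same holds with an additional term $(K+1)\tau^2$.
\end{lemma}

The leading term is the minimax risk over the subspace $\{H:Hw=0\}$, which is the local form of a star.

\section{Discussion and Conclusion}
\label{sec:conclusion}

An overall score need not follow a fixed rule to be useful. It suffices that the score lies within the range of the criteria and is requested where the criteria nearly agree. The break-even price is then that of known weights and, with enough features, the ceiling is that of fixed unknown weights. The analysis of Algorithm~\ref{alg:pes} uses only that each coarse mean satisfies \eqref{eq:compatible} and that the last fine batch is fresh. It therefore also covers a grader who chooses each weight vector after seeing the entire history.

Several questions remain open. For $K\ge3$ we do not know whether the ceiling survives when $K<d<7K-5$. The exponents in \eqref{eq:ceiling} agree only up to an absolute factor. Our guarantees concern a fixed budget, and we have not optimized the number of unlabeled items or the computation, both of which are large. Finally, the policies need items close to consensus, which a discrete covariate law may not supply.

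\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2023)]{armstrong2023}
T.~Armstrong, P.~Kline, and L.~Sun. Adapting to misspecification. arXiv:2305.14265, 2023.

\bibitem[Blokhuis et~al.(2010)]{blokhuis2010}
A.~Blokhuis, A.~Brouwer, A.~Chowdhury, P.~Frankl, T.~Mussche, B.~Patk\'os, and T.~Sz\H{o}nyi. A Hilton--Milner theorem for vector spaces. \emph{Electronic Journal of Combinatorics}, 17, 2010.

\bibitem[Chamberlain(1986)]{chamberlain1986}
G.~Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32, 1986.

\bibitem[Chen et~al.(2021)]{chen2021}
S.~Chen, B.~Zhang, and T.~Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

\bibitem[Efron and Morris(1972)]{efron1972}
B.~Efron and C.~Morris. Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59, 1972.

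\bibitem[Epanomeritakis and Viviano(2025)]{epanomeritakis2025}
A.~Epanomeritakis and D.~Viviano. Learning what to learn: experimental design when combining experimental with observational evidence. arXiv:2510.23434, 2025.

\bibitem[Erd\H{o}s et~al.(1961)]{ekr1961}
P.~Erd\H{o}s, C.~Ko, and R.~Rado. Intersection theorems for systems of finite sets. \emph{Quarterly Journal of Mathematics}, 12, 1961.

\bibitem[Flanders(1962)]{flanders1962}
H.~Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 37, 1962.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Hilton and Milner(1967)]{hilton1967}
A.~Hilton and E.~Milner. Some intersection theorems for systems of finite sets. \emph{Quarterly Journal of Mathematics}, 18, 1967.

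\bibitem[Hsieh(1975)]{hsieh1975}
W.~Hsieh. Intersection theorems for systems of finite vector spaces. \emph{Discrete Mathematics}, 12, 1975.

\bibitem[Huang(1987)]{huang1987}
T.~Huang. An analogue of the Erd\H{o}s--Ko--Rado theorem for the distance-regular graphs of bilinear forms. \emph{Discrete Mathematics}, 64, 1987.

\bibitem[Ihringer and Kupavskii(2026)]{ihringer2026}
F.~Ihringer and A.~Kupavskii. Structure of $t$-intersecting families of vector spaces. arXiv:2605.02698, 2026.

\bibitem[Khan and Tamer(2010)]{khan2010}
S.~Khan and E.~Tamer. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78, 2010.

\bibitem[Matsuda(2022)]{matsuda2022b}
T.~Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.

\bibitem[Matsuda and Strawderman(2022)]{matsuda2022}
T.~Matsuda and W.~Strawderman. Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika}, 109, 2022.

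\bibitem[Sacks and Ylvisaker(1978)]{sacks1978}
J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{Annals of Statistics}, 6, 1978.

\bibitem[Xu et~al.(2026)]{xu2026}
J.~Xu, S.~Jha, A.~Singh, and B.~Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.

\end{thebibliography}

\appendix

\section*{Appendix Roadmap}

Appendix~\ref{app:prelim} records two reductions, and Appendix~\ref{app:mask} develops a tool shared by three lower bounds. Theorems~\ref{thm:blind} and~\ref{thm:breakeven} are proved in Appendices~\ref{app:blind} and~\ref{app:breakeven}, Theorem~\ref{thm:ceiling} in Appendices~\ref{app:upper} and~\ref{app:lower}, and Proposition~\ref{prop:square} in Appendix~\ref{app:square}. The three lemmas of Section~\ref{sec:ceiling} follow in Appendices~\ref{app:intersect}--\ref{app:denoise}.

\section{Proof Details}

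Unless stated otherwise, $o(1)$ refers to $B\to\infty$ with all other parameters fixed. The matrices $Z$ and $Z_0$ have independent standard Gaussian entries.

\subsection{Two Reductions}
\label{app:prelim}

\paragraph{Fine batches.}
Let $S$ be the Gram matrix of $n$ items drawn from $\mu$. By Hoeffding's inequality applied entrywise, $\|S-nI\|\le n^{3/4}$ except with probability $Ce^{-c\sqrt n}$. Given the items, the least squares estimate is sufficient and has independent Gaussian columns with covariance $\sF^2S^{-1}$. On the good event, adding independent Gaussian noise turns it into $\Theta+\sigma Z$ with $\sigma^2=\sF^2/(n-n^{3/4})$. Conversely, the estimate, and hence the labels, can be simulated from $\Theta+\sigma Z$ with $\sigma^2=\sF^2/(n+n^{3/4})$.

Projecting an estimator onto $\{\|\Theta\|\le M_\Theta\}$ does not increase its loss and makes the loss bounded, so the exceptional event is negligible. In both upper and lower bounds we may therefore replace a fine batch of cost $b\asymp B$ by
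\[
X=\Theta+\sigma Z,\qquad \sigma^2=(1+o(1))\,\cF\sF^2/b,
\]
where $\sigma$ is deterministic.

\paragraph{Queries at a point.}
For $0<\|x\|^2\le d$, a \emph{query at $x$} screens for an item within distance $1/B$ of $\sqrt d\,x/\|x\|$ and multiplies its coarse label by $\|x\|/\sqrt d$. By \eqref{eq:compatible}, the average of $n$ such queries equals $m+\xi$, where
\begin{equation}
\dist\bigl(m,J(\Theta^\top x)\bigr)\le M_\Theta/B,
\qquad
\xi\sim\mathcal N\bigl(0,\sC^2\|x\|^2/(dn)\bigr).
\label{eq:query}
\end{equation}
Given $x$, the number $m$ is a function of the screened items, and $\xi$ is independent of them.

\subsection{A Masking Lemma}
\label{app:mask}

Fix $\Theta_0$ in the interior of $\mathcal T$. Let $u=\Theta_0\one/K$, and let $\mathcal S$ be the column space of $\Theta_0Q$, which has dimension $K-1$. Let $\sigma$ be the noise level of a fine batch of cost $B$. We use priors of the form
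\[
\Theta=\Theta_0+\sigma V,
\]
where the law of $V$ is sub-Gaussian and does not depend on $B$. Put
\[
X=V+Z,\qquad W=V-\E[V\mid X],\qquad \bar v=V\one/K,\qquad N=1+\|V\|_F.
\]
Let $f_0$ be a deterministic function, possibly depending on $B$, with $|f_0(x)-u^\top x|\le\sigma\sqrt d$. Let $f_V(x)$ be the point of $J(\Theta^\top x)$ nearest to $f_0(x)$. Then $f_V$ satisfies \eqref{eq:compatible}. Set $g_V=|f_V-f_0|/\sigma$.

If $z\perp\one$ has largest entry $m$, then
$\|z\|^2\le\sum_k(m-z_k)^2\le\bigl(\sum_k(m-z_k)\bigr)^2=K^2m^2$.
The same applies to $-z$. Hence for every $z\in\R^K$, the interval $J(z)$ contains all points within $\|Q^\top z\|/K$ of the mean of $z$. It follows that
\begin{equation}
\sigma g_V(x)\le\Bigl(|f_0(x)-u^\top x-\sigma\bar v^\top x|-\|Q^\top\Theta^\top x\|/K\Bigr)_+ .
\label{eq:clip}
\end{equation}
The absolute value is at most $C\sigma N$, and $\|Q^\top\Theta^\top x\|\ge\kappa_\Theta\|P_{\mathcal S}x\|-C\sigma N$. Therefore
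\begin{equation}
g_V(x)\le CN\,\mathbb I\{\|P_{\mathcal S}x\|\le C\sigma N\}.
\label{eq:tube}
\end{equation}

Define $\Gamma:=\limsup_{B\to\infty}\sup\E\,g_V(x)^2$. For screened acquisition, the supremum is over random items $x$ that are conditionally independent of $V$ given $X$. For blind acquisition, $x\sim\mu$ is independent of $V$.

\begin{lemma}[Masking]
\label{lem:mask}
For either protocol and every $R>0$,
\[
\Phi\ge\E\|W\|_F^2-16\rho\Gamma R^2-2\,\E\bigl[\|W\|_F^2\,\mathbb I\{\|W\|_F>R\}\bigr].
\]
In particular, $\Phi\ge\E\|W\|_F^2$ if $\Gamma=0$.
\end{lemma}

\begin{proof}
Give the learner both a fine batch of cost $B$, equivalently $X$, and $n=\lfloor B/\cC\rfloor$ coarse queries. Any policy can be run with these resources. Let $\mathcal D$ collect the learner's randomness, the items and the coarse labels. The event $\Theta\notin\mathcal T$ has exponentially small probability and contributes $o(\sigma^2)$ to the Bayes risk of a bounded estimator. It therefore suffices to bound from below
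\begin{equation}
\E\|V-\E[V\mid X,\mathcal D]\|_F^2=\E\|W\|_F^2-\E\|\E[W\mid X,\mathcal D]\|_F^2.
\label{eq:pyth}
\end{equation}

Let $P$ be the law of $(V,X,\mathcal D)$, and let $P_0$ be its law when the coarse labels have mean $f_0$. Under $P_0$, the transcript $\mathcal D$ is conditionally independent of $V$ given $X$. Since $n\sigma^2/\sC^2\to\rho$, the chain rule gives
\[
\mathrm{KL}(P_0\|P)=\frac{\sigma^2}{2\sC^2}\sum_{t=1}^n\E_{P_0}g_V(x_t)^2\le\frac{\rho\Gamma}{2}+o(1),
\]
uniformly over policies.

Let $h$ be the Hellinger distance, normalized as $h^2=\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}$. Let $P'$ draw $(X,\mathcal D)$ from $P$ and then draw $V$ from its law given $X$ alone. The laws $P'$ and $P_0$ have the same conditional law of $V$ given $(X,\mathcal D)$, so $h(P',P_0)\le h(P,P_0)$ by data processing. Thus
\[
\E\,h^2(P_{V\mid X,\mathcal D},P_{V\mid X})=h^2(P,P')\le4h^2(P,P_0)\le2\rho\Gamma+o(1).
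\]

Write $W=W_1+W_2$ with $W_1=W\,\mathbb I\{\|W\|_F\le R\}$. Since $\E[W\mid X]=0$,
\[
\E[W\mid X,\mathcal D]=\sum_{i=1}^2\bigl(\E[W_i\mid X,\mathcal D]-\E[W_i\mid X]\bigr).
\]
The first summand has norm at most $2R\,h(P_{V\mid X,\mathcal D},P_{V\mid X})$. The second is an orthogonal projection of $W_2$ in $L^2$. The last term of \eqref{eq:pyth} is therefore at most $16\rho\Gamma R^2+2\E\|W_2\|_F^2+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

All-fine acquisition gives $\Pbl\le dK$. For the converse, take $f_0(x)=u^\top x$ and let $V$ have independent $\mathcal N(0,L^2)$ entries. Under $\mu$, the variable $\|P_{\mathcal S}x\|^2/d$ has the $\mathrm{Beta}((K-1)/2,D/2)$ law, so $\mu(\|P_{\mathcal S}x\|\le t)\le Ct^{K-1}$. By \eqref{eq:tube},
\[
\E\,g_V(x)^2\le C\sigma^{K-1}\,\E N^{K+1}\to0.
\]
Lemma~\ref{lem:mask} gives $\Pbl\ge dKL^2/(1+L^2)$. Let $L\to\infty$. \qed

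\subsection{Proof of Theorem~\ref{thm:breakeven}}
\label{app:breakeven}

\paragraph{No gain for $\rho\le K^2$.}
Restrict to the known weights $w\equiv\one/K$. The Fisher information for $\Theta$ has trace $dK/\sF^2$ for a fine label and $d/(K\sC^2)$ for a coarse label, whatever the item. Scores of successive labels are martingale differences. The information of any policy thus has trace at most
\[
\frac{B}{\cF\sF^2}\max\{dK,\ d\rho/K\}=\frac{dKB}{\cF\sF^2}.
\]
Fix a smooth prior with finite Fisher information and compact support inside $\mathcal T$. The van Trees inequality \citep{gill1995} bounds the Bayes risk below by $(dK)^2$ divided by the sum of the traces of the average information and the prior information. Hence $\Psc\ge dK$.

\paragraph{Positive gain for $\rho>K^2$.}
Spend $(1-\eta)B$ on $X=\Theta+\sigma Z$. Let $E=(e_1,\dots,e_D)$ be an orthonormal basis of $\ker((XQ)^\top)$, chosen as a function of $XQ$. Average $n=\lfloor\eta B/(\cC D)\rfloor$ queries at each $e_j$. By \eqref{eq:query}, the vector of averages is
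\[
y=E^\top\Theta\one/K+\beta+\xi,\qquad \xi\sim\mathcal N\bigl(0,\sC^2I_D/(dn)\bigr),
\]
where
\[
|\beta_j|\le\|Q^\top\Theta^\top e_j\|+M_\Theta/B=\sigma\|Q^\top Z^\top e_j\|+M_\Theta/B.
\]
So $\E\|\beta\|^2\le C\sigma^2$ for large $B$, uniformly in $\Theta$ and $f$.

The screened items depend on $Z$ only through $ZQ$. The standard Gaussian vector $z_0=Z\one/\sqrt K$ is therefore independent of $(E,\beta,\xi)$. Define
$\widehat\Theta=X+tE(y-E^\top X\one/K)\one^\top$. Then
\[
(\widehat\Theta-\Theta)Q=\sigma ZQ,
\qquad
(\widehat\Theta-\Theta)\one/\sqrt K=\sigma(I-tEE^\top)z_0+t\sqrt K\,E(\beta+\xi).
\]
All cross terms have mean zero, so
\[
\Psc\le\frac{dK-2tD+Ct^2}{1-\eta}+\frac{t^2KD^2}{d\rho\eta}.
\]
With $t=\eta d\rho/(KD)$, the right side is $dK-\eta d(\rho-K^2)/K+O(\eta^2)$ as $\eta\to0$ with $\rho$ fixed. This is less than $dK$ for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}: Upper Bound}
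\label{app:upper}

If $D<K$, then \eqref{eq:dim} fails and $\Psc\le dK\le A+K+1$. So assume $D\ge K$. By enlarging $C$, we may also assume that $\rho$ exceeds any given constant.

\paragraph{Budget.}
Since $\sigma_0^2=(1+o(1))\cF\sF^2/(\zeta B)$, for large $B$ the probes cost
\[
\cC\,n\,|\mathcal N_1||\mathcal N_2|\le C\varepsilon^{-2K}\zeta B/\rho\le C_1\zeta^{-8K}\cdot\zeta B/\rho.
\]
Choose $\zeta=(C_1/\rho)^{1/(8K)}$. The total cost is then at most $B$. The early return in line 1 has exponentially small probability and bounded loss, so we ignore it.

\paragraph{The truth survives.}
Let $H_\star=E^\top(\Theta-\widetilde\Theta)/r=-E^\top Z_0/\ell$. For a probe $x=Ev+r\Lambda z$, the definitions give $QQ^\top\widetilde\Theta^\top x=rz$. Therefore
\begin{equation}
\Theta^\top x=(\widetilde u^\top x)\one+r(z+H_\star^\top v)+r(\Theta-\widetilde\Theta)^\top\Lambda z.
\label{eq:local}
\end{equation}
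We have $\|\Lambda\|\le2/\kappa_\Theta$ and $r\to0$, so $1\le\|x\|^2\le2\le d$ for large $B$. By \eqref{eq:query}, the Gaussian noise in a probe average, divided by $r$, has standard deviation at most $\varepsilon/\ell$.

Let $\mathcal G$ be the event that $\|Z_0\|_F\le\ell/2$ and that all these rescaled noises are at most $\varepsilon/2$ in absolute value. For small $\zeta$,
\[
\Pr(\mathcal G^c)\le C\varepsilon^{-2(K-1)}e^{-c\ell^2}\le\zeta^4.
\]
On $\mathcal G$ we have $H_\star\in\mathcal H$, and the last term of \eqref{eq:local} has norm at most $r^2/\kappa_\Theta$. Hence, for large $B$ and every probe,
\[
\dist\bigl(y(v,z),J(z+H_\star^\top v)\bigr)
\le\frac\varepsilon2+\frac\varepsilon8+\frac r{\kappa_\Theta}+\frac{M_\Theta}{Br}\le\varepsilon.
\]
So $H_\star\in\mathcal F$ on $\mathcal G$.

\paragraph{Risk.}
The loss is
\[
\|\widehat\Theta-\Theta\|_F^2=\sigma^2\|(I-EE^\top)Z\|_F^2+r^2\|\widehat H-H_\star\|_F^2,
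\]
and the first term has mean $K(K-1)\sigma^2$. Condition on the pilot and the probes. Because of the rounding, only countably many sets $\mathcal F$ occur, so choosing an estimator for each raises no measurability issue. The input to that estimator is $H_\star+(\sigma/r)E^\top Z$, and $E^\top Z$ is conditionally standard Gaussian.

On $\mathcal G$, Lemmas~\ref{lem:intersect} and~\ref{lem:denoise} bound the conditional mean of the second term by $D(K-1)\sigma^2+2r^2\zeta^2$, since projection onto $\mathcal H$ can only help. In all cases $\|\widehat H-H_\star\|_F\le1/2+\|Z_0\|_F/\ell$, so by Cauchy--Schwarz the event $\mathcal G^c$ contributes at most $Cr^2\zeta^2$. Now $(K+D)(K-1)=A$ and $r^2\zeta^2=(1+o(1))\zeta\ell^2\cF\sF^2/B$. These bounds are uniform in $\Theta$ and $f$, which gives
\[
\Psc\le\frac{A}{1-2\zeta}+C\zeta\log^2(1/\zeta)\le A+C\rho^{-1/(9K)}.
\]
Without \eqref{eq:dim}, the additional term in Lemma~\ref{lem:denoise} replaces $A$ by $A+K+1$. \qed

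\subsection{Proof of Theorem~\ref{thm:ceiling}: Lower Bound}
\label{app:lower}

We use the notation of Appendix~\ref{app:mask}. The subspace $\mathcal V=\{V:V\one\in\mathcal S\}$ has dimension $A$. Let $V_0$ be centered isotropic Gaussian on $\mathcal V$, with variance $L^2\ge1$ per coordinate. Fix a unit vector $e\perp\mathcal S$, so that $e\one^\top/\sqrt K$ is a unit vector orthogonal to $\mathcal V$. For $\delta\le1/2$, let $\nu$ be uniform on $\{\pm\delta\}$ and independent of $V_0$. Take
\[
V=V_0+\nu\,e\one^\top/\sqrt K,\qquad f_0(x)=u^\top x.
\]
No constant below depends on $L$.

If $g_V(x)\ne0$, then \eqref{eq:tube} and $V_0\one\in\mathcal S$ give $|\bar v^\top x|\le C\sigma N^2+\delta\sqrt d$. Combining this with \eqref{eq:clip} and \eqref{eq:tube} yields
\[
g_V(x)^2\le C\delta^2\,\mathbb I\{\|Q^\top\Theta^\top x\|\le C\sigma\delta\}+CN^2\,\mathbb I\{\sigma N^2>\delta\}.
\]
The mean of the last term tends to zero. Given $X$, the matrix $VQ=V_0Q$ has independent Gaussian entries of variance $L^2/(1+L^2)\ge1/2$. Given $X$ and a conditionally independent item $x$, the vector $Q^\top\Theta^\top x/\sigma\in\R^{K-1}$ is thus Gaussian with covariance at least $(d/2)I$, and its density is bounded by a constant. Hence $\Gamma\le C\delta^{K+1}$.

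The component of $W$ in $\mathcal V$ is isotropic Gaussian with variance $L^2/(1+L^2)$. The remaining component is $\nu-\E[\nu\mid X]$, which is bounded by $2\delta$. Here $\E[\nu\mid X]=\delta\tanh(\delta X')$, where $X'=\nu+\mathcal N(0,1)$ is the corresponding coordinate of $X$. Since $|\tanh t|\le|t|$,
\[
\E\|W\|_F^2\ge\frac{AL^2}{1+L^2}+\delta^2-2\delta^4.
\]
With $R^2=C\log(1/\delta)$, the tail term in Lemma~\ref{lem:mask} is at most $\delta^4$. Letting $L\to\infty$ gives
\[
\Psc\ge A+\delta^2\bigl(1-3\delta^2-C\rho\,\delta^{K-1}\log(1/\delta)\bigr).
\]
For $\delta=c(\rho\log\rho)^{-1/(K-1)}$ with $c$ small, the bracket is at least $1/2$ for all $\rho\ge3$. \qed

\subsection{Proof of Proposition~\ref{prop:square}}
\label{app:square}

Keep $V_0$ and $e$ from Appendix~\ref{app:lower}. Since $d=K$, the vector $e$ now spans $\mathcal S^\perp$. Let $q$ be the first column of $Q$, and let $\xi=e^\top V_0q\sim\mathcal N(0,L^2)$ be the coordinate of $V_0$ along $eq^\top\in\mathcal V$. For $\delta\le1$, the function $\psi(t)=(\delta/K)\sin(t/\delta)$ is odd and $1/K$-Lipschitz. Take
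\[
V=V_0+\psi(\xi)\,e\one^\top,\qquad
f_0(x)=u^\top x-\sigma\sqrt d\,\psi(t_x),\qquad
t_x:=\frac{q^\top\Theta_0^\top x}{\sigma\sqrt d}.
\]

\paragraph{The coarse labels are uninformative.}
If $g_V(x)\ne0$, then \eqref{eq:tube} gives $\|x-\iota\sqrt d\,e\|\le2\|P_{\mathcal S}x\|\le C\sigma N$ for some sign $\iota$. Consequently
\[
\bar v^\top x=\sqrt d\,\psi(\iota\xi)+O(\sigma N^2),
\qquad
q^\top\Theta^\top x=\sigma\sqrt d\,(t_x+\iota\xi)+O(\sigma^2N^2).
\]
Since $|\psi(t_x)+\psi(\iota\xi)|\le|t_x+\iota\xi|/K$, inequality \eqref{eq:clip} gives $g_V(x)\le C\sigma N^2$. Thus $\Gamma=0$, and $\Psc\ge\E\|W\|_F^2$ for every $\rho$.

\paragraph{The corrugation adds risk.}
Put $s^2=L^2/(1+L^2)\in[1/2,1)$. The $A-1$ coordinates of $V_0$ other than $\xi$ contribute $s^2$ each to $\E\|W\|_F^2$. The other two coordinates of $V$ are $\xi$ and $\nu=\sqrt K\psi(\xi)$. They are observed as $X_1=\xi+Z_1$ and $X_2=\nu+Z_2$, with independent standard Gaussian $Z_1,Z_2$.

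Given $X_1$, the variable $\xi$ has a Gaussian density $p$ with some mean $m$ and variance $s^2$. For $j=0,1,2$, Poisson summation gives
\[
2\pi\delta\sum_{t\in\phi+2\pi\delta\mathbb Z}(t-m)^jp(t)=\int(t-m)^jp(t)\,dt+O(e^{-c/\delta^2}),
\]
uniformly in $\phi$, $m$ and $s$. So $\xi$ has variance $s^2+O(e^{-c/\delta^2})$ given $X_1$ and the phase $\xi\bmod2\pi\delta$. Since $X_2$ depends on $\xi$ only through the phase,
\[
\E\Var(\xi\mid X)\ge s^2-O(e^{-c/\delta^2}).
\]

The case $j=0$ also shows that the phase is nearly uniform given $X_1$. Hence $\Var(\nu\mid X_1)=(1+O(e^{-c/\delta^2}))\,\delta^2/(2K)$. The event $|X_2|\le\delta^{-1/2}$ has probability $1-O(\delta)$, and on it the likelihood factor $\exp(\nu X_2-\nu^2/2)$ is $1+O(\sqrt\delta)$ for every possible $\nu$. Therefore
\[
\E\Var(\nu\mid X)\ge(1-O(\sqrt\delta))\,\frac{\delta^2}{2K}.
\]
For a small $\delta$ depending only on $K$, we obtain $\E\|W\|_F^2\ge As^2+\delta^2/(3K)$. Let $L\to\infty$. \qed

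\subsection{Proof of Lemma~\ref{lem:intersect}}
\label{app:intersect}

Let $H,H'\in\mathcal F$ and $G=H-H'$, so that $\|G\|\le1$. Fix $v\in\mathcal N_1$ and let $a$ be the mean entry of $H'^\top v$. Choose $z\in\mathcal N_2$ within $\varepsilon$ of $a\one-H'^\top v$. Every entry of $z+H'^\top v$ is then within $\varepsilon$ of $a$.

Since $H'\in\mathcal F$, we have $y(v,z)\le a+2\varepsilon$. Since $H\in\mathcal F$, some entry of $z+H^\top v$ is at most $a+3\varepsilon$. Subtracting gives $\min_k(G^\top v)_k\le4\varepsilon$. By the net property and scaling,
\[
\min_k(G^\top v)_k\le5\varepsilon\|v\|\qquad\text{for every $K$-sparse }v.
\]

Now let $v$ be any vector with $\|v\|_1\le1$. The linear program $\min\{\|v'\|_1:G^\top v'=G^\top v\}$ has $K$ equality constraints, so it has a $K$-sparse solution, and this solution satisfies $\|v'\|\le1$. Hence $\min_k(G^\top v)_k\le5\varepsilon$. By the minimax theorem,
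\[
\min_{w\in\Delta_K}\|Gw\|_\infty=\max_{\|v\|_1\le1}\ \min_{w\in\Delta_K}v^\top Gw\le5\varepsilon.
\]
Every $w\in\Delta_K$ has $\|w\|\ge K^{-1/2}$, so $s_K(G)\le5\sqrt{DK}\,\varepsilon=\zeta^4/150$. \qed

\subsection{Proof of Lemma~\ref{lem:dichotomy}}
\label{app:dichotomy}

Put $\alpha=\delta^4/150$. Since $0\in\mathcal F$, every member satisfies $\|H\|\le1$ and $s_K(H)\le\alpha$.

\paragraph{A second null vector.}
Let $H,H'\in\mathcal F$, let $P$ be an orthogonal projection of $\R^D$, and let $w$ be a unit vector. We claim that, for $\beta\ge\alpha$ and $4\alpha\le\gamma\le1$,
\begin{equation}
\|PH'\|\le\beta,\quad\|Hw\|\le\alpha,\quad\|H'w\|\ge\gamma
\quad\Longrightarrow\quad
s_{K-1}(PH)\le7\beta/\gamma.
\label{eq:second}
\end{equation}
Choose a unit vector $w'$ with $\|(H-H')w'\|\le\alpha$. Write $w=aw'+bw''$, where $w''\perp w'$ is a unit vector and $b\ge0$. Then
\[
\gamma-\alpha\le\|(H-H')w\|\le\alpha+b,
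\]
so $b\ge\gamma/2$. Next, $\|PHw'\|\le\alpha+\beta\le2\beta$, and hence $\|PHw''\|\le(\alpha+2\beta)/b\le6\beta/\gamma$. On the plane spanned by $w'$ and $w''$, the norm of $PH$ is therefore at most $\sqrt{40}\,\beta/\gamma$. The min--max formula for singular values gives \eqref{eq:second}.

\paragraph{Choosing the subspace.}
If $s_{K-1}(H)\le\delta$ for all $H\in\mathcal F$, then (N) holds with $U=\{0\}$. Otherwise choose $H_1\in\mathcal F$ with $s_{K-1}(H_1)>\delta$. Let $w_1$ be its last right singular vector, so that $\|H_1w_1\|\le\alpha$. If (S) fails, some $H_2\in\mathcal F$ has $\|H_2w_1\|>\delta$.

Let $U_2$ be the span of the top $K-1$ left singular vectors of $H_2$, so that $\|P_{U_2^\perp}H_2\|\le\alpha$. Applying \eqref{eq:second} with $(H,H',w)=(H_1,H_2,w_1)$ gives $s_{K-1}(P_{U_2^\perp}H_1)\le7\alpha/\delta$. Let $U$ be spanned by $U_2$ and the top $K-2$ left singular vectors of $P_{U_2^\perp}H_1$. Then
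\[
\dim U\le2K-3,\qquad\|P_{U^\perp}H_j\|\le7\alpha/\delta\quad(j=1,2).
\]

\paragraph{Every member satisfies (N).}
Let $H\in\mathcal F$, choose a unit vector $w$ with $\|Hw\|\le\alpha$, and put $t=\dist(w,\R w_1)$. If $t\ge\delta/3$, then $\|H_1w\|\ge\delta t\ge\delta^2/3$. If $t<\delta/3$, then
\[
\|H_2w\|\ge\delta\sqrt{1-t^2}-t\ge\delta/2\ge\delta^2/3.
\]
In either case \eqref{eq:second} applies with $H'\in\{H_1,H_2\}$, $\beta=7\alpha/\delta$ and $\gamma=\delta^2/3$. It gives $s_{K-1}(P_{U^\perp}H)\le147\alpha/\delta^3\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:denoise}}
\label{app:denoise}

\paragraph{Saving per null vector.}
We use the following risk identity \citep{efron1972,matsuda2022}. If $T=M+\tau Z\in\R^{m\times K}$ and $p:=m-K-1\ge1$, then the Efron--Morris estimator $\widehat M=T-p\tau^2T(T^\top T)^{-1}$ satisfies
\[
\E\|\widehat M-M\|_F^2=mK\tau^2-p^2\tau^4\,\E\tr\bigl((T^\top T)^{-1}\bigr).
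\]

Let $w$ be a unit vector with $\|Mw\|\le\delta$. The reciprocal of $w^\top(T^\top T)^{-1}w$ is the squared distance from $Tw$ to the subspace $T(w^\perp)$. This subspace has dimension $K-1$ and is independent of $Tw$. Given the subspace, the squared distance is $\tau^2$ times a noncentral chi-square variable with $p+2$ degrees of freedom and noncentrality $\omega\le\delta^2/\tau^2$. The reciprocal of that variable has mean $\E(p+2\Pi)^{-1}$ with $\Pi\sim\mathrm{Poisson}(\omega/2)$, which is at least $(p+\omega)^{-1}$ by Jensen's inequality. Since $p^2/(p+\omega)\ge p-\omega$,
\[
p^2\tau^4\,\E\,w^\top(T^\top T)^{-1}w\ge p\tau^2-\delta^2.
\]
If $M$ has $j$ singular values that are at most $\delta$, summing over their right singular vectors gives
\begin{equation}
\E\|\widehat M-M\|_F^2\le(mK-jp)\tau^2+j\delta^2.
\label{eq:em}
\end{equation}

\paragraph{The estimator.}
Translate $\mathcal F$ and $Y$ so that $0\in\mathcal F$, and apply Lemma~\ref{lem:dichotomy}. In case (S), the estimator $Y(I-ww^\top)$ has risk at most $D(K-1)\tau^2+\delta^2$.

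In case (N) with $K=2$, we have $\dim U\le1$ and $\|P_{U^\perp}H\|_F^2\le2\delta^2$. The estimator $P_UY$ has risk at most $2\tau^2+2\delta^2\le D\tau^2+2\delta^2$.

In case (N) with $d\ge7K-5$, that is $D\ge6K-4$, enlarge $U$ to dimension exactly $2K-3$. This preserves (N). Estimate $P_UH$ by $P_UY$, and apply the Efron--Morris estimator to the block in $U^\perp$. Here $m=D-2K+3$, so $p=D-3K+2\ge D/2$. By \eqref{eq:em} with $j=2$, the total risk is at most
\[
(DK-2p)\tau^2+2\delta^2\le D(K-1)\tau^2+2\delta^2.
\]

Finally, suppose that \eqref{eq:dim} fails. If $D\le K+1$, use $Y$ itself. Otherwise apply \eqref{eq:em} to the whole matrix, with $m=D$ and $j=1$. In both cases the risk is at most $\{D(K-1)+K+1\}\tau^2+\delta^2$. \qed

\end{document}
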